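# Nearly necessary and sufficient conditions for maximum parsimony to succeed on large trees with short edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum parsimony can converge on the wrong evolutionary tree, and exact conditions for this are known mainly for very small trees. We give an explicit local criterion that applies to each individual tree, with any number of leaves, when the mutation probabilities are at most a small constant $\epsilon$ and the state frequencies are bounded below. The criterion is necessary and sufficient for statistical consistency up to a margin $\delta\epsilon^2$, where $\delta$ is arbitrarily small once $\epsilon$ is small enough. Under the symmetric model we also show that deciding consistency exactly is NP-hard, and that suitable edge lengths make parsimony converge on any prescribed fully resolved tree.

**Key words.** Trees, maximum parsimony, statistical consistency, long branch attraction, NP-hardness.

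**AMS subject classifications.** 05C05, 92D15, 68Q17

## 1 Preliminaries

Let $T$ be a *fully resolved* tree (all degrees are 1 or 3) with $n\ge4$ labelled leaves. A *character* $f$ assigns to each leaf a state from a finite set. Its *parsimony score* $L(f,T)$ is the least number of edges whose ends have different states, over all extensions of $f$ to the vertices. Given a sequence of characters, *maximum parsimony* (MP) returns the trees of least total score. *Maximum compatibility* (MC) returns the trees on which the most characters have score one less than their number of states. It suffices to compare fully resolved trees.

Characters are generated by restricting to the leaves a Markov process $F$ on the vertices of $T$. We speak of an *$(\epsilon,\pi)$-model* if
$$\mathbb P(F(v)=a)\ge\pi,\qquad \mathbb P(F(u)\ne a\mid F(v)=a)\le\epsilon$$
for all states $a$ and all adjacent vertices $u,v$. Neither stationarity nor reversibility is assumed. An edge $e$ *changes* if its ends have different states, and $p(e)$ is the probability of this. Let $p_+$ be the largest $p(e)$, and $p_-$ the smallest over interior edges. In the symmetric *$N_r$ model* there are $r$ equally frequent states, and a change leads to each other state with equal probability. This is a $(p_+,1/r)$-model.

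A method is *statistically consistent* if its probability of returning $T$ from independent characters tends to 1 as their number grows. Write $\Lambda(T')$ for the expected score on $T'$ of one character generated on $T$. By the law of large numbers, MP is consistent if $\Lambda(T')>\Lambda(T)$ for all $T'\ne T$. It is inconsistent if $\Lambda(T')<\Lambda(T)$ for some $T'$.

Felsenstein [2] discovered that MP can be inconsistent on four leaves. That case has an exact description [10], and five leaves and special larger trees are studied in [5], [8], [9]. For arbitrary trees, Steel [13] proved that MP is consistent under the $N_r$ model if $p_-\ge(r-1)s^2/(1-s)$, where $s=\sum_ep(e)<1$. This requires the whole tree to be short. He posed the problem of bringing the necessary and the sufficient conditions closer together, and suggested that an exact characterization would be hard to find. Later results that hold uniformly in the size of the tree concern ancestral states [6], [12] and maximum likelihood [11].

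Here we close this gap asymptotically for MP. Only the individual edges need be short, and all bounds are independent of $n$ (Theorem 1). We then show that no exact characterization can be checked in polynomial time unless P = NP (Theorem 2), and that an inconsistent MP can converge on any tree at all (Theorem 3).

## 2 Conditions for correct tree reconstruction

Deleting an edge of a tree leaves two rooted trees, called *branches*; the edge is their *stem*. A *cherry* is a pair of leaves with a common neighbour.

We use Fitch's algorithm [3]. The *Fitch set* $\Phi$ of a leaf consists of its state. That of a larger branch is the intersection of the sets of its two children if this is nonempty, and their union otherwise. If the other end of the stem has state $a$, the least number of changes on a branch $Q$ and its stem is the score of $Q$ plus $\mathbf 1[a\notin\Phi(Q)]$. So a branch may be replaced by a leaf that is free to take any state in $\Phi(Q)$, and this lowers the score by exactly the score of $Q$. Two facts follow from the recursion.

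- **(F1)** If $\Phi$ omits $a$, then one child's set omits $a$ and the other is not $\{a\}$. If $\Phi\ne\{a\}$, then one child's set omits $a$ or neither is $\{a\}$.
- **(F2)** If two consecutive vertices on a downward path have side branches with set $\{a\}$, then the upper vertex has set $\{a\}$.

A branch $Q$ of $T$ with root $u$ has a *fault* if $\Phi(Q)\neq\{F(u)\}$. Bounds of the following kind are well known (compare [6], [12]).

**Lemma 1** *Let $\epsilon\le1/48$. Given $F(u)=a$, a fault has probability at most $3\epsilon$, and $\Phi(Q)$ omits $a$ with probability at most $16\epsilon^2$.*

*Proof:* The children are independent given $F(u)$. By induction, each has a set other than $\{a\}$ with probability at most $4\epsilon$, and omits $a$ with probability at most $\epsilon+16\epsilon^2$. Now (F1) gives the bounds $16\epsilon^2$ and $2\epsilon+48\epsilon^2\le3\epsilon$. □

**Definitions.** For an edge $e$ of $T$, let $L_e(T')$ be the score on $T'$ of a 2-state character that distinguishes the two sides of $e$. Call $e$ *lost* in $T'$ if $L_e(T')\ge2$. Otherwise $e$ is *kept*, and we identify it with the edge of $T'$ that splits the leaves in the same way. Put
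$$h(T'):=\sum_e\,(L_e(T')-1).$$
A tree $T'\neq T$ is a *$k$-rearrangement* if its lost edges lie in a connected set of at most $k$ interior edges of $T$.

For distinct edges $g,g'$ of $T$, let $w(g,g')$ be the probability that both change, that no edge between them changes, and that their outer ends have the same state. Under the $N_r$ model we may instead take $w(g,g')=p(g)p(g')/(r-1)$, which affects only the $O(\epsilon^3)$ terms below. Let
$$G(T'):=\sum_ep(e)(L_e(T')-1)+\sum_{\rm old}w(g,g')-\sum_{\rm new}w(g,g').$$
Here a pair of kept edges is *old* if it is adjacent in $T$ but not in $T'$, and *new* if the reverse holds. The first sum is the familiar leading term for very short trees (compare [14]). Finally, let
$$\Gamma_k:=\min\{G(T')/h(T'):T'\text{ is a }k\text{-rearrangement}\}.$$
For fixed $k$ this is a minimum of $O(n)$ expressions, each involving boundedly many edges.

**Lemma 2** *For a $k$-rearrangement $T'$,*
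$$\Lambda(T')-\Lambda(T)=G(T')+O(\epsilon|G(T')|+\epsilon^3),$$
*where the implied constant depends only on $k$.*

*Proof:* Take the connected set in the definition, together with the edges adjacent to it. The branches beyond these edges are common to both trees, and we replace them by leaves. An *incident* is a change on a remaining edge or a fault in one of these branches.

Three or more incidents have probability $O(\epsilon^3)$. So do two incidents, one of which is a Fitch set omitting the true state. A change on a lost edge $e$ together with another incident has probability $O(\epsilon p(e))$. Four cases remain.

- No edge changes. Then all sets share a state, or only one leaf is exceptional. The two scores agree.
- One kept edge changes, and all sets contain the true states. Both scores are 0 if the sets share a state, and both are 1 otherwise.
- The only incident is a change on a lost edge $e$. The scores differ by $L_e(T')-1$.
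- The only incidents are changes on two kept edges. If their outer ends differ, both scores are 2. If they agree, the score is 1 on a tree where the two edges are adjacent, and 2 otherwise.

Summing gives $G(T')$ with error $O(\epsilon^3+\epsilon\sum_{\rm lost}p(e))$. The definition of $G$ gives
$$\sum_{\rm lost}p(e)\le|G(T')|+O(\epsilon^2),\tag{1}$$
and the lemma follows. □

Our main result is that these local quantities govern the comparison of $T$ with every other tree.

**Theorem 1** *For each $\delta\in(0,1)$ there is an integer $k$, and for each $\pi>0$ there is then an $\epsilon_0>0$, with the following property. For every $(\epsilon,\pi)$-model with $\epsilon\le\epsilon_0$, on a fully resolved tree with any number of leaves:*

1. *MP is statistically consistent if $\Gamma_k\ge\delta\epsilon^2$.*
2. *MP is statistically inconsistent if $\Gamma_k\le-\delta\epsilon^2$.*

*Remark:* Under the $N_r$ model, adding $x=O(p_+^2)$ to every interior $p(e)$ adds $x(1+O(p_+))$ to $\Gamma_k$. So the theorem locates the boundary of the zone of consistency, for each tree, to within an arbitrarily small fraction of the scale $p_+^2$ on which Felsenstein's effect occurs.

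At the cost of a factor 2, the criterion needs only pairs of edges. For non-adjacent edges $g,g'$, let $P$ be the set of edges between them. Let $\bar g$ and $\bar g'$ be the third edges at the vertices where $g$ and $g'$ meet $P$. Put
$$d(g,g'):=\sum_{e\in P}p(e)+w(g,\bar g)+w(g',\bar g').$$

**Corollary 1** *Fix $r$ and $\delta\in(0,1)$. Under the $N_r$ model, suppose that $p_+$ is below a constant depending only on $r$ and $\delta$, and that $p_-\ge\delta p_+^2$.*

1. *MP is consistent if $d(g,g')\ge2w(g,g')+\delta p_+^2|P|$ for all non-adjacent $g,g'$.*
2. *MP is inconsistent if $d(g,g')\le w(g,g')-\delta p_+^2|P|$ for some non-adjacent $g,g'$.*

In this range, then, the attraction of two long edges [5] is the only cause of inconsistency, up to a factor of 2 and the stated margin.

*Proof:* Put $\epsilon=p_+$.

*Part 1:* Let $T'$ be a $k$-rearrangement, with $k$ given by Theorem 1 for $\delta/2$. The path $P$ of a new pair consists of lost edges. Contracting a component of the lost edges gives a vertex of degree at least 4, which $T'$ resolves. The new pairs of that component are the cherries of this resolution, so they are disjoint. If $m_e$ of them are separated by a lost edge $e$, then $L_e(T')\ge\max(2,m_e)$, and so $L_e(T')-1\ge m_e/2$.

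Each old pair occurs in $d(g,g')$ for at most two new pairs. A term $w(g,\bar g)$ that does not come from an old pair has $\bar g$ lost, and is at most $\epsilon p(\bar g)$. Using (1),
$$G-\delta\epsilon^2h\ \ge\ \tfrac12\sum_{\rm new}\big(d-\delta\epsilon^2|P|-2w\big)-O(\epsilon|G|+\epsilon^3).$$
Hence $\Gamma_k\ge\delta\epsilon^2/2$, and Theorem 1 applies.

*Part 2:* The hypothesis forces $|P|\le1/\delta$. Detach $g$, with its outer branch, and reattach it on $g'$. The resulting tree has $G\le d-w\le-\delta\epsilon^2$, and Lemma 2 applies. □

## 3 Proof of Theorem 1

Part 2 follows from Lemma 2. For Part 1 we rename $\delta$ so that $\Gamma_k\ge2\delta\epsilon^2$. By Lemma 2, for small $\epsilon$,
$$\Lambda(T^*)-\Lambda(T)\ge\delta\epsilon^2h(T^*)\quad\text{for every $k$-rearrangement }T^*.\tag{2}$$

We shall convert an arbitrary $T'\ne T$ into $T$ through a sequence of forests, and show that a penalized expected score falls overall. Throughout, $C\geq 1$ is a fixed absolute constant. Integers $D,R,K,B$ will be chosen in that order, depending only on $\delta$, and $k=4B$. The terms $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$. They may depend on $\delta$ and $\pi$, but not on the tree.

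### 3.1 The procedure

Root $T$ at a leaf $\rho$. A *clade* is a branch not containing $\rho$. We maintain a partition of the leaves into *atoms*, one being $\rho$ and the others clades. We also maintain a forest $H$ of fully resolved trees whose leaves are the atoms. Single vertices and single edges are allowed as components, and vertices of degree 2 are always suppressed. The forests depend on the model, not on the random character.

Let $\Lambda(H)$ be the expected score when each atom is expanded into its subtree of $T$. Let $\ell(H)$ be the random score when each atom is a leaf carrying its Fitch set. Then $\Lambda(H)-\mathbb E\ell(H)$ depends only on the atoms. Let $c(H)$ count the components, those with more than one leaf being counted twice, and put
$$\Psi(H):=\Lambda(H)+5\epsilon\,c(H).$$

An edge is *strained* if deleting it lowers $\ell$. This happens if an optimal assignment of states changes across it. It also happens if an optimal assignment gives one end a state outside the Fitch set of the branch at the other end.

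An interior vertex is *$t$-deep* if two of its three branches contain no leaf at distance less than $t$ from it. Its *depth* is the largest such $t$.

Start with $H=T'$ and one atom for each leaf. While there are more than $4B$ atoms, perform the first applicable operation below.

1. *Merge.* If two atoms are siblings in $T$, and form a cherry or an edge of $H$, combine them into one atom. This does not increase $\Psi$. (It is the subtree reduction of [1].)
2. *Cut.* Delete an edge that is strained with probability more than $11\epsilon$. As $c$ rises by at most 2, $\Psi$ falls by at least $\epsilon$.
3. *Deep cut.* Delete an edge at a $D^*$-deep vertex, where $D^*=\lceil2\log_2(1/\epsilon)\rceil$. Here $\Psi$ rises by at most $10\epsilon$.
4. *Repair,* as in Lemma 4 below. This combines the atoms of one clade, at least 2 and fewer than $2B$ in number. The new atom takes the place of one of them in $H$, and the others are deleted.

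Each operation reduces the number of atoms plus edges, so the procedure stops. At the end we replace $H$ by $T$. The total fall in $\Psi$ is then $\Lambda(T')-\Lambda(T)$.

Let $H_0$ be the tree reached after the initial merges. If it has at most $4B$ atoms, then $T'$ is a $k$-rearrangement and (2) applies. Otherwise let $m\ge2$ be its number of cherries, and *mark* those not containing $\rho$. There are at least $m/2$ marked pairs. They are disjoint, and none is a pair of siblings in $T$. A marked pair is *alive* while its members are atoms that form a cherry.

All later forests arise from $H_0$ by deletion and suppression. We therefore regard their interior vertices as vertices of $H_0$, and their edges as paths of $H_0$.

**Lemma 3** *For $t\ge3$, at most $16m2^{-t}$ vertices of $H_0$ are $t$-deep at some time from $H_0$ onwards.*

*Proof:* Call a vertex of $H_0$ *heavy* if each of its three branches contains at least $2^{t-3}$ cherries. A vertex with heavy vertices in all three directions is heavy. So if there are $q\geq1$ heavy vertices, they are joined by $q-1$ internally disjoint paths, and $q+2$ disjoint branches point away from them. Hence $q\le8m2^{-t}$.

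Suppose that $\alpha$ is $t$-deep at some time, and let $x,y$ be its neighbours at that time in the two branches concerned. Each of the two branches at $x$ away from $\alpha$ has $2^{t-3}$ interior vertices at distance $t-1$ from $\alpha$. Each of these has a cherry of $H_0$ at or beyond it. The same holds at $y$, so $x$ and $y$ are heavy.

Thus $\alpha$ is heavy, or it is at that time the only surviving vertex inside one of the $q-1$ paths. Vertices never reappear, so the latter holds for at most one vertex on each path. □

### 3.2 Repairs

**Lemma 4** *If operations 1–3 do not apply, there is a repair that lowers $\Psi$ by at least*
$$\frac{\delta}{12}\epsilon^2M-C\epsilon^2\sum_\alpha n_\alpha\,({\rm depth}(\alpha)-D)_+.$$
*Here $M$ counts the living marked pairs that contain one of the combined atoms. The weight $n_\alpha$ is 2 if $\alpha$ disappears, 1 if $\alpha$ survives and one of its branches shrinks from several leaves to one, and 0 otherwise.*

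*Proof:* By repeatedly descending to the child with more atoms, choose a vertex $v$ of $T$ whose clade consists of a set $b$ of atoms with $B\le|b|<2B$. The *block* is the part of $T$ between $v$ and the roots of these atoms. The *level* of a block vertex is its distance from $v$, and the level of a block edge is that of its lower end.

**Quiet data.** Put $a=F(v)$. Let $\mathcal G$ be the information given by $a$ and all states outside the clade of $v$. An *incident* now means a change on a block edge or a fault in an atom of $b$. Given $\mathcal G$, each incident has probability at most $3\epsilon$, and two or more occur with probability $O(\epsilon^2)$.

The *quiet data* give the set $\{a\}$ to every atom of $b$ and leave the other atoms unaltered. They are determined by $\mathcal G$. Let $\ell^0(H)$ be their score. Given $\mathcal G$, the real and quiet data coincide with probability at least $1/2$. Since no cut applies, each edge of $H$ is strained in the quiet data with probability at most $22\epsilon$.

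If Fitch's algorithm takes a union at a vertex, then one of the two edges below it is strained. If it takes no union along a path down to a leaf, the set at the top is contained in that of the leaf. So in the quiet data, a branch $Q$ of $H$ with a leaf within distance $t$ of its root satisfies
$$\mathbb P(|\Phi(Q)|>1)\le44t\epsilon+3\epsilon.\tag{3}$$

**Pins.** In each component of $H$ take the minimal subtree containing its atoms of $b$, without suppressing vertices. Let $H_b$ be the union of these subtrees. Call the branches of $H$ that hang from $H_b$ *pieces*. Form $\tilde H$ from $H_b$ by attaching, in place of each piece, a *pin*: a leaf with state $a$. Define
$$Z:=\big(\ell(\tilde H)-\ell(H)+\ell^0(H)\big)_+.$$
Then $Z\le4B$, and $Z=0$ if there is no incident.

**Claim:** *$Z=0$ on an event $\mathcal C$ that is determined by $\mathcal G$ and has probability $1-O(\epsilon\log(1/\epsilon))$.*

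Call a vertex of degree 2 in $H_b$ *pinned*; it carries a piece. Let $U$ be the set of vertices $x$ of $H_b$ that can be reached from an atom of $b$ by a path with no three consecutive pinned vertices before $x$. It contains at most six vertices from each run of pinned vertices, so $|U|\le28B$. Let $\mathcal C$ be the event that every piece attached to $U$ has Fitch set $\{a\}$.

No vertex is $D^*$-deep, so by (3) these sets are all singletons with probability $1-O(\epsilon D^*)$. With probability $1-O(\epsilon)$, no edge meeting $U$ is strained in the quiet data. In that case optimal assignments equal $a$ on $U$, and the sets contain $a$. This proves the probability bound.

Now assume $\mathcal C$, and let $\varphi$ be optimal for the real data on $H$. Among three consecutive pinned vertices of $U$, one has $\varphi=a$. Otherwise, resetting all three to $a$ would save three changes on their pieces and add at most two.

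Let $U'$ be the set of vertices joined to an atom of $b$ by a path in $H_b$ on which $\varphi$ never equals $a$. Then $U'\subseteq U$. Reset $U'$ to $a$, and reassign the pieces attached to $U'$ optimally. The result is an assignment for the quiet data. We have saved every change on an edge of $H_b$ meeting $U'$, and one change for each of those pieces. This saving is the cost on $\tilde H$ of the assignment equal to $\varphi$ on $U'$ and to $a$ elsewhere. Hence $\ell(H)-\ell^0(H)\ge\ell(\tilde H)$, which proves the Claim.

It follows that $\mathbb EZ=O(\epsilon^2\log(1/\epsilon))$.

Let $T_b$ be the block with a pin attached at $v$. Let $H''$ result from combining all of $b$, in the position of any one of its atoms. Deleting leaves cannot raise a score. Replacing the set $\{a\}$ at a leaf by a set $\Phi$ raises it by at most $\mathbf 1[a\notin\Phi]$. Therefore
$$\Lambda(H)-\Lambda(H'')\ge\mathbb E\ell(\tilde H)-\mathbb E\ell(T_b)-\mathbb EZ.\tag{4}$$

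For a block edge $e$, let $\tilde L_e$ be the score on $\tilde H$ of the 2-state character that separates the atoms below $e$ from the other atoms and the pins. We bound $\mathbb E\ell(\tilde H)$ below by considering single changes. We bound $\mathbb E\ell(T_b)$ above by using the true states and Lemma 1. Then (4) gives
$$\Lambda(H)-\Lambda(H'')\ge\sum_ep(e)(\tilde L_e-1)-O(\epsilon^2\log(1/\epsilon)).\tag{5}$$

**Case 1: a large gain.** Suppose that $j\ge1$ components of $\tilde H$ have no pin. If $\tilde L_e=0$, the atoms below $e$ form a union of such components. These unions are nested or disjoint, so there are at most $2j-1$ of them.

Also $c(H)-c(H'')\ge j/2$, provided that the new atom is placed in a component with a pin when one exists. Indeed, either all $j$ components vanish, or their contribution of at least $\max(j,2)$ is replaced by 1. By (5), $\Psi$ falls by at least $\epsilon$, which suffices as $M<2B$.

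So assume that every component has a pin. Then every $\tilde L_e\ge1$. Equality means that the atoms below $e$ are the leaves of a branch of $H$, and we then call $e$ *displayed*.

If some undisplayed edge has $p(e)\ge\epsilon^{3/2}$, then (5) gives a fall of at least $\epsilon^{3/2}/2$, which again suffices. So assume that there is no such edge, and put
$$\tilde h:=\sum_{e\text{ of level}\ge2}(\tilde L_e-1).$$

**Case 2: $\tilde h<K$.** At most $K+1$ block edges are undisplayed. The edge above two sibling atoms is undisplayed, since no merge applies. So at most $K+1$ block vertices have two atoms as children, and hence at most $K$ of the non-atom vertices have none.

From the $|b|-1$ non-atom vertices remove $v$, those with no atom child, and the lower ends of undisplayed edges. This removes at most $2K+2$ vertices, and the rest form at most $4K+4$ downward paths. With $B=30(K+1)$, one of these paths contains seven consecutive vertices $x_1,\dots,x_7$.

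The atoms below $x_1$ are the leaves of a branch $Q$ of $H$. The edges above $x_1,\dots,x_7$ are displayed, so $Q$ begins with the same six side atoms as the clade of $x_1$. It differs from that clade further down, since no merge applies.

In this case the repair replaces $Q$ by the clade of $x_1$, as one atom. Let $T^*$ be the $k$-rearrangement obtained by making the opposite replacement in $T$.

By (F2), the two branches have the same Fitch set unless there is an incident at each of the three pairs $x_1x_2$, $x_3x_4$, $x_5x_6$ (on the joining edge, the two side edges or the two side atoms). This has probability $O(\epsilon^3)$. When the sets agree, the effect of the replacement does not depend on the rest of the forest. By (2), $\Psi$ therefore falls by at least
$$\Lambda(T^*)-\Lambda(T)-O(\epsilon^3)\ge\tfrac12\delta\epsilon^2h(T^*).$$
Each living marked pair within $Q$ gives a split of $T^*$ that is not in $T$, and at most one other pair meets $Q$. So $M\le2h(T^*)$, and the bound follows.

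**Case 3: $\tilde h\ge K$.** We combine all of $b$, and estimate the terms of (4).

*The gain.* Keep one pin in each component of $\tilde H$, and replace the kept pins by a binary tree joining their positions to a single pin. This gives a tree $H^*$ with $\ell(H^*)\le\ell(\tilde H)$ for all data. Let $T^*$ be $T$ with the block replaced by $H^*$, rooted at its pin.

Joining the two parts through the state $a$ gives an upper bound for the score of $T^*$. The corresponding expression for $T$ exceeds the score of $T$ by at most 2. It is exact if two of the three branches at $v$ have set $\{a\}$, and by Lemma 1 this fails with probability at most $48\epsilon^2$. So (2), which is trivial if $T^*=T$, gives
$$\mathbb E\ell(H^*)-\mathbb E\ell(T_b)\ge\Lambda(T^*)-\Lambda(T)-96\epsilon^2\ge\delta\epsilon^2h(T^*)-96\epsilon^2.$$

Let $e$ have level at least 2 and not be the stem of an atom. Its adjacent edges $e_1,e_2$ (below) and $e_3,e_4$ (above) lie in the block. Applying $\Gamma_k\geq2\delta\epsilon^2$ to a rearrangement that loses only $e$ gives
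$$p(e)+w(e_1,e_2)+w(e_3,e_4)\ge2\delta\epsilon^2.$$
Each of the three corresponding events, with no further incident, produces the character that defines $\tilde L_e$. So that character has probability at least $\delta\epsilon^2/2$, and for it $\ell(\tilde H)-\ell(H^*)=\tilde L_e-L_e(T^*)$. For stems of atoms both scores are 1. Hence
$$\mathbb E\ell(\tilde H)-\mathbb E\ell(T_b)\ge\tfrac12\delta\epsilon^2\tilde h-96\epsilon^2.\tag{6}$$

*Entanglement with the other atoms.* Let $z$ be the score on $H$ of the 2-state character separating $b$ from the other atoms. This is also the score on $\tilde H$ of the character separating $b$ from the pins.

Fewer than $2^t$ atoms of $b$ have level less than $t$. So the character that picks out the atoms of level at least $t$ has score at least $z-2^t$ on $\tilde H$. Its score is at most the sum of $\tilde L_e$ over the edges of level $t$, of which there are at most $2^t$. Summing over $2\le t\le R+1$ gives
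$$\tilde h\ge Rz-2^{R+3}.\tag{7}$$

*The loss.* Let $H_{\rm out}$ be the union of the minimal subtrees containing the atoms outside $b$. Let $Y_1,Y_2,\dots$ be the branches hanging from it, attached at the distinct vertices $\alpha_1,\alpha_2,\dots$. Their leaves partition $b$. Let $D_j$ be the distance from $\alpha_j$ to the nearest leaf outside $Y_j$. Let $\Phi_j$ be the Fitch set, in the quiet data, of the branch opposite $Y_j$. If $a\notin\Phi_j$, the stem of $Y_j$ is strained. With (3) this gives
$$\mathbb P(\Phi_j\ne\{a\})\le44\epsilon(D_j+1).\tag{8}$$

Divide $H_{\rm out}$ into *segments*: maximal paths whose inner vertices have degree 2, and isolated vertices. If $\alpha_j$ has two other $\alpha_i$ on each side within its segment, then $\Phi_j=\{a\}$ always, by (F2). Call the remaining $j$ *exposed*. There are at most four on each segment.

At most $2z$ segments carry an $\alpha_j$. To see this, colour $H$ with $z$ changes so that the atoms of $b$ are black and the others white. At most $z$ segments contain a change, counting their $Y_j$ and stems. Any other segment that carries an $\alpha_j$ is entirely black, so it joins two black vertices of degree 3 in $H_{\rm out}$. All leaves of $H_{\rm out}$ are white, so such segments are no more numerous than those with exactly one black end. There are at most $z$ of the latter. Hence at most $8z$ indices are exposed.

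By the Claim, outcomes with two or more incidents contribute $o(\epsilon^2)$ to $\mathbb EZ$. So do changes on undisplayed edges, whose probabilities given $\mathcal G$ are at most $\epsilon^{3/2}/\pi$.

Any other single incident alters the Fitch set of one branch $Q$ inside some $Y_j$, and leaves the score of $Q$ at zero. If the opposite branch has set $\{a\}$, the incident costs the same in $H$ as in $\tilde H$, and so $Z=0$. In any case $Z\le2$. By (F2), the opposite set can differ from $\{a\}$ only if $\Phi_j\ne\{a\}$ and $Q$ is $Y_j$ or one of its two children. This leaves at most six incidents for each exposed $j$. By (8), for an absolute constant $C$,
$$\mathbb EZ\le C\epsilon^2\Big(8z(D+1)+\sum_j(D_j-D)_+\Big)+o(\epsilon^2).\tag{9}$$

*Conclusion.* Take $R=\lceil64C(D+1)/\delta\rceil$ and $K=2^{R+3}+\lceil800/\delta\rceil$. Then (7) gives $z\le\tilde h$. Since $c$ does not increase, (4), (6), (7) and (9) show that $\Psi$ falls by at least
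$$\tfrac14\delta\epsilon^2\tilde h-C\epsilon^2\sum_j(D_j-D)_+.$$

At most $z$ living marked pairs have exactly one atom in $b$. Those with both atoms in $b$ give splits of $T^*$ that are not in $T$, and there are at most $\tilde h+2$ of these. So $M\le3\tilde h$.

Place the new atom in a $Y_j$ with least $D_j$. If there are several branches $Y_i$, every other interior $\alpha_i$ disappears, and the whole sum is at most twice their share of it. If there is just one, it shrinks to a leaf. Finally, $D_j\le{\rm depth}(\alpha_j)$ if $\alpha_j$ is interior, and $D_j=0$ otherwise. This gives the stated bound. □

### 3.3 Adding up

The final forest $H$ has more than $2B$ and at most $4B$ atoms. If it is connected, then by (2) replacing it by $T$ lowers $\Psi$ by at least $\delta\epsilon^2$ for each living marked pair.

Suppose instead that it has $j\ge2$ components. Then $c(H)-2\ge j/2$. At most $2j-3$ of the edges of $T$ outside the atoms give characters of score 0 on $H$. Comparing single changes, as for (5), shows that $\Psi$ falls by at least $\frac52j\epsilon-(2j-3)\epsilon-O(\epsilon^2)\ge\epsilon$. This again exceeds $\delta\epsilon^2$ for each living marked pair.

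Before the final step, a marked pair can die in three ways:

- one of its atoms is combined in a repair;
- an edge at its common neighbour is deleted, in a cut or a deep cut;
- a merge or repair reduces its component to two leaves.

The last event kills one pair and reduces the number of components that have an interior vertex. That number starts at 1 and rises by at most 1 with each cut of either kind, and the event cannot occur before the first cut. So deaths of the last two kinds can be charged to cuts, at most four to each.

By Lemma 3 there are at most $16m\epsilon^2$ deep cuts. Together they raise $\Psi$ by at most $160m\epsilon^3$, and are charged at most $64m\epsilon^2$ pairs. Every other marked pair accounts for a fall of at least $\delta\epsilon^2/12$.

Over all repairs, the weights $n_\alpha$ of a vertex total at most 5, since it has three branches and disappears once. By Lemma 3, the negative terms in Lemma 4 total at most
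$$5C\epsilon^2\sum_{t>D}16m2^{-t}=80C2^{-D}m\epsilon^2.$$
Choose $D\ge3$ with $80C2^{-D}\le\delta/100$. Then
$$\Lambda(T')-\Lambda(T)\ge m\epsilon^2\Big(\frac\delta{24}-\frac\delta{100}-O(\epsilon)\Big)>0.$$
This proves Theorem 1. □

## 4 Limits to a characterization

A *molecular clock* holds for the $N_r$ model if the tree can be rooted so that the product of $1-rp(e)/(r-1)$ is the same along all paths from the root to a leaf.

**Theorem 2** *Fix $r\ge2$. Given a fully resolved tree $T$ and rational values $p(e)$, it is NP-hard to decide whether MP is inconsistent under the $N_r$ model. The same is true for MC, and both statements hold under a molecular clock.*

*Proof:* We reduce from the NP-complete problem Exact Cover by 3-Sets [4]: given triples in $\{1,\dots,3s\}$, do some $s$ of them partition this set? We may assume that there are at least three triples. Put $\sigma=5s$ for MP and $\sigma=s$ for MC.

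Every leaf has an integer *value*, and lies in one of the following cherries:

- for each triple $A$ and each $u\in A$, a cherry with values $2u-1,2u$;
- for each $u<3s$, a *spacer* with values $2u,2u+1$;
- one *special* cherry with values $1,6s$.

Let $T$ be any fully resolved tree with these cherries in which the three cherries of each triple $A$ form a branch, with stem $e_A$.

Put $W=4n^2$, and let $X$ be the least positive even integer with $X^2/2>6sW$. Let $x_i$ be $X$ times the value of leaf $i$. For the stem of a cherry $\{i,j\}$ put $q(e)=1+(x_i-x_j)^2/2$, reduced by $(\sigma+\frac12)W$ for the special cherry. Put $q(e_A)=1+W$, and $q(e)=1$ on the other interior edges. For a small $t$, give the edge at leaf $i$ probability $tx_i$, and give an interior edge probability $t^2q(e)/(r-1)$.

For a tree $T'\neq T$, let $d_e=L_e(T')-1$ for MP and $d_e=\min(L_e(T')-1,1)$ for MC. For MC, let a character score 0 if it is compatible and 1 otherwise. Considering one change on an interior edge, or two changes on pendant edges, shows that the expected score of $T'$ exceeds that of $T$ by $t^2J/(r-1)$ plus an error, where
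$$J=\sum_eq(e)d_e+\sum_{\text{cherries of }T}x_ix_j-\sum_{\text{cherries of }T'}x_ix_j.$$
Let $N=n+\sum x_i+\sum q(e)$, which is polynomial in $n$. The $p(e)$ sum to at most $Nt$, and scores are at most $N$, so the error is at most $4N^4t^3$. For $t\le1/(8rN^4)$, the sign of the integer $J$ therefore decides the comparison whenever $J\ne0$.

Call a cherry of $T$ *broken* if it is not a cherry of $T'$. Completing squares gives
$$J=\sum_ed_e+\frac12\sum_{i\text{ in no cherry of }T'}x_i^2+\frac12\sum_{\text{new cherries}}(x_i-x_j)^2+W\sum_Ad_{e_A}-(\sigma+\tfrac12)W\,\mathbf 1[\text{special is broken}].$$
Note that $1\le\sum_ed_e<n^2$.

Suppose that $J\le0$. Then the special cherry is broken, and the leaves of the broken cherries are all paired in $T'$ with leaves of equal value. So for each $u$, an even number of these leaves have value at most $2u-1$. Hence an even number of broken cherries have one value at most $2u-1$ and the other at least $2u$. The special cherry is one of them, so some triple has its cherry for $u$ broken. Writing $j_A$ for the number of broken cherries of $A$, we get $\sum j_A\ge3s$.

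The six values in a triple are distinct, so $e_A$ separates $2j_A$ cherries of $T'$. If $j_A\le2$, there is also a whole cherry of $T'$ on each side of $e_A$, which forces a further change. For MP, then, $d_{e_A}\ge2j_A$ when $j_A\le2$, and $d_{e_A}=5$ when $j_A=3$. For MC, $d_{e_A}=1$ when $j_A\geq1$. In both cases $\sum d_{e_A}\ge\sigma$, with equality only if the triples with $j_A>0$ form an exact cover. Since $J\le0$, equality must hold.

Conversely, suppose that there is an exact cover. Break its cherries, the spacers and the special cherry, and pair equal values. Keep the branches of the other triples. Then $J<n^2-W/2<0$. So the method is inconsistent if an exact cover exists, and consistent otherwise.

To obtain a clock, root $T$ on an edge and attach two new leaves below each leaf. Give the new edges rational probabilities $O(Nt)$ that equalize the products. A tree that breaks one of the new cherries scores worse than $T$ by at least $t-O(N^5t^2)$. For the other trees $J$ is as before, and the error is $N^{O(1)}t^3$. So it suffices to take $t$ to be a smaller fixed inverse power of $N$. □

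**Theorem 3** *Let $T$ and $T'$ be fully resolved trees on the same leaves, and let $r\ge2$. There are arbitrarily small positive values $p(e)$ on $T$ for which, under the $N_r$ model, MP returns $T'$ with probability tending to 1.*

*Proof:* We make $T'$ the unique minimizer of $\Lambda$. By continuity we may allow $p(e)=0$ on the interior edges and at one leaf $\rho$. Give every other leaf $i$ a weight $a_i>0$ and change probability $t^{a_i}$. Root all trees at $\rho$, and assume by symmetry that $F(\rho)=0$. Fitch's recursion shows that, for every tree $T''$,
$$\Lambda(T'')=\sum_it^{a_i}-\sum_{(Q,Q')}\mathbb P\big(\Phi(Q),\Phi(Q')\text{ intersect and both omit }0\big),\tag{10}$$
where $(Q,Q')$ runs over the pairs of sibling branches of $T''$.

Let $\beta(Q)$ be the least weight of a set of leaves such that giving them state 1, and the other leaves state 0, yields $\Phi(Q)=\{1\}$. Suppose that all nonzero states of a character are replaced by 1. By (F1) and induction, a set omitting 0 becomes $\{1\}$, and a set other than $\{0\}$ becomes a set containing 1. So the term for $(Q,Q')$ in (10) has exact order $t^{\beta(Q)+\beta(Q')}$ as $t\to0$.

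The function $\beta$ is continuous and homogeneous in the weights. Its value at a branch strictly exceeds the smaller of its values at the two children. By rescaling branches from the leaves upwards, we can *balance* $T'$, so that siblings have equal values. The values then increase strictly towards the root.

To each sibling pair of $T'$ attach the closed interval between its two values. There are weights arbitrarily near the balanced ones for which these intervals are disjoint. Indeed, scale one of the two main branches by a factor near 1, so that the two branches have no value in common. Then apply induction within each, using much smaller perturbations.

Order the sibling pairs of $T'$ by their intervals. Each pair comes after the pairs inside it. For $T''\ne T'$, let $(Q,Q')$ be the first pair that is not a pair of sibling branches of $T''$. The earlier pairs contribute equally to (10) for both trees.

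Among the maximal branches built by the earlier pairs, including unused leaves, $Q$ and $Q'$ have values strictly below all the others. Every remaining pair of $T''$ is assembled from these branches and is not $(Q,Q')$. Its exponent therefore exceeds $\beta(Q)+\beta(Q')$. Hence $\Lambda(T')<\Lambda(T'')$ for small $t$. □

In this limit MP repeatedly joins the two lightest branches, as in Huffman's coding algorithm [7].

## 5 Remarks

The margin in (2) cannot be replaced by mere positivity. In the construction for Theorem 2 with an exact cover, any tree that is at least as good as $T$ breaks at least $3s$ cherries. So for every $k$ there are trees with arbitrarily short edges that strictly beat all their $k$-rearrangements, and on which MP is inconsistent.

Steel [13] also asked whether MP is consistent on all trees when every $p(e)$ equals one sufficiently small constant. This follows from Corollary 1. More generally, for fixed $\delta>0$ and small $p_+$, it suffices that $p_-\ge(1+\delta)p_+^2/(r-1)$. To see this, note that a component of $j\ge2$ lost edges has at most $\lfloor(j+3)/2\rfloor\le j$ new pairs. For $j=1$, with adjacent probabilities $p_1,\dots,p_4$, the new pairs outweigh the old by $(p_1-p_4)(p_3-p_2)/(r-1)\le p_+^2/(r-1)$. Thus $\Gamma_k\ge\delta p_+^2/(r-1)$ for every $k$.

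Theorem 1 is asymptotic. The proof gives $k=\exp(O(\delta^{-1}\log(2/\delta)))$ and a very small $\epsilon_0$. It does not decide the cases with $|\Gamma_k|<\delta\epsilon^2$, which can include trees with regions that are very short compared with $p_+^2$. It would be useful to have practical constants, and a margin that scales with the nearby edges instead of the longest edge in the tree.
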